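\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\VIF}{\mathrm{VIF}}
\newcommand{\CorPA}{\mathrm{CorPA}}
\newcommand{\RegPA}{\mathrm{RegPA}}
\newcommand{\GDA}{\mathrm{GDA}}

\title{Leveling of Relative Importance Measures under Arbitrary Correlation:\\ Sharp Bounds and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative Weights (RW) and the Green--Carroll--DeSarbo measure (GCD) are fast substitutes for General Dominance (GD), the Shapley decomposition of $R^2$. Chang and Chen recently showed that, under compound symmetry with positive correlation, RW shrinks importance toward equality more than a GD-based benchmark does, and GCD shrinks it less. They left open the characterization and correction of this \textit{leveling problem} for other correlation structures. We measure shrinkage by a regression slope that reduces to their retention factor, and show that the shrinkage of GD is always the mean of a sequence whose first and last terms are the shrinkages of RW and GCD. Our main result extends the compound-symmetry identities to two-sided bounds that hold for every correlation matrix and involve only its extreme eigenvalues. Each bound is attained exactly at compound symmetry, up to signs of the predictors. We also prove that the ordering of the three methods holds whenever all partial correlations are nonnegative, which covers one-factor and first-order autoregressive models. On this class the shrinkage of GD is at least as close to that of GCD as to that of RW. Finally, we give a correction that never increases the mean squared error against GD, and a randomized version that makes the leveling error negligible for many predictors, uniformly over correlation matrices.
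\end{abstract}

\section{Introduction}
Relative importance (RI) analysis divides the explained variance of a linear model among its predictors. With uncorrelated predictors, the squared marginal correlations provide the division. With correlated predictors, the usual reference is General Dominance (GD)~\citep{budescu1993,azen2003}, which is the Shapley value~\citep{shapley1953} of the sub-model values of $R^2$. Its definition involves exponentially many regressions.

Practitioners therefore often use what \cite{chang2025} call \textit{Orthogonalization-Reallocation Measures} (ORMs). An ORM scores a set of orthogonalized predictors and then passes the scores to the original predictors through a reallocation matrix. Relative Weights (RW)~\citep{genizi1993,johnson2000} uses a correlation-based matrix, CorPA. The Green--Carroll--DeSarbo measure (GCD)~\citep{green1978} uses a regression-based matrix, RegPA. Both agree with GD for $p=2$ predictors~\citep{thomas2014,chang2025}. For larger $p$, \cite{chang2025} introduced a GD-based benchmark matrix, GDA, and identified two defects. GCD has an \textit{a priori bias} in favor of some predictors. RW has a \textit{leveling problem}: in simulations with a large first principal component, its values are too close to one another.

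\cite{chang2026} explained the bias for every correlation matrix, in terms of the row-sums of RegPA. Their analysis of leveling, the only one we know of, assumes that all correlations equal one number $\rho$. Under this compound symmetry, they proved that the off-diagonal entries $\alpha_C,\alpha_G,\alpha_R$ of CorPA, GDA and RegPA satisfy
\begin{equation}
 \alpha_G=\kappa(\rho)\,\alpha_C,\qquad
 \alpha_R=\frac{\alpha_C}{1+(p-2)\rho},\qquad\text{where}\quad
 \kappa(\rho)=\frac1{p-1}\sum_{k=0}^{p-2}\frac1{1+k\rho}
 \label{eq:cc}
\end{equation}
(their Proposition~3). They deduced that $\alpha_R<\alpha_G<\alpha_C$ for $\rho>0$, with the reverse order for $\rho<0$ (their Corollary~2). Their proof evaluates every sub-model in closed form, which relies on exchangeability. They posed the characterization and correction of leveling for arbitrary correlation structures as open problems.

We take up these problems by studying the total off-diagonal mass $L$ of a reallocation matrix. Under compound symmetry, $L=p(p-1)\alpha$ determines the whole matrix. In general, it determines how strongly importance is shrunk on average over responses. Our results are the following.
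\begin{itemize}
 \item We show that Eq.~\eqref{eq:cc} is the equality case of a universal inequality. For every correlation matrix $\Sigma\neq I_p$, with largest eigenvalue $\lambda_1$ and smallest eigenvalue $\lambda_p>0$,
 \[
  \kappa\Bigl(\frac{\lambda_1-1}{p-1}\Bigr)\le\frac{L_G}{L_C}\le\kappa\Bigl(\frac{\lambda_p-1}{p-1}\Bigr),
 \]
 and the identity for RegPA extends in the same way. Up to signs of the predictors, equality occurs only under compound symmetry.
 \item We extend the ordering $L_R<L_G<L_C$ from a one-parameter family to the full-dimensional class of matrices with nonnegative partial correlations, apart from trivial cases of equality. We also strengthen it to $L_G\le(L_C+L_R)/2$. The reverse ordering extends likewise to matrices with nonpositive correlations.
 \item We split the mean squared error of an ORM into orthogonal parts, two of which are the a priori bias and leveling. This yields a correction with an error guarantee for every correlation matrix.
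\end{itemize}

Section~\ref{sec:measures} fixes notation. Section~\ref{sec:leveling} states the results and gives examples that mark their limits. Section~\ref{sec:discussion} discusses what remains open. The proofs are collected in Appendix~\ref{app}.

\section{Relative Importance Measures}\label{sec:measures}
Let $X=[x_1,\ldots,x_p]$, with $p\ge3$, have linearly independent, centered columns of unit length. Write $P=\{1,\ldots,p\}$ and
\[
 \Sigma=X^\top X,\qquad B=(b_{ij})=\Sigma^{1/2},\qquad \Gamma=(\gamma_{ij})=\Sigma^{-1/2},\qquad \VIF_j=(\Sigma^{-1})_{jj}.
\]
The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p>0$. The minimal transformation $Z=X\Gamma$ of \cite{johnson1966} is an orthonormal basis of the predictor space, and we work in its coordinates. Then $z_j$ is the unit vector $e_j$, and $x_i$ is $b_i=Be_i$. We put $J_p=1_p1_p^\top$, $\mu_p=1_p/p$ and $Q=I_p-J_p/p$, where $1_p$ is the vector of ones.

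\subsection{General Dominance}
Let $\Pi_S$ be the orthogonal projection onto the span of $\{b_i:i\in S\}$. Let $u$ be the unit vector in the direction of the fitted response. The sub-model $S$ accounts for the fraction $u^\top\Pi_Su$ of the full $R^2$. Hence GD, normalized to sum to one, is the vector $D$ with entries
\begin{equation}
 D_i=u^\top M_iu,\qquad
 M_i=\frac1p\sum_{S\subseteq P\setminus\{i\}}\binom{p-1}{|S|}^{-1}\bigl(\Pi_{S\cup\{i\}}-\Pi_S\bigr).
 \label{eq:gd}
\end{equation}

\subsection{Orthogonalization-Reallocation Measures}
The normalized importance of $z_j$ is $\eta_j=u_j^2$. A \textit{reallocation matrix} is a nonnegative $p\times p$ matrix $A$ with unit column-sums that does not depend on the response. Its ORM is $A\eta$. The three matrices to be compared are
\begin{equation}
 \CorPA_{ij}=b_{ij}^2,\qquad \RegPA_{ij}=\frac{\gamma_{ij}^2}{\VIF_j},\qquad \GDA_{ij}=(M_i)_{jj}.
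\end{equation}
They give RW, GCD and the benchmark, and we mark them by the subscripts $C$, $R$ and $G$. We also write $G$ for the matrix GDA.

Two correlation matrices are \textit{sign-equivalent} if one arises from the other by replacing some predictors $x_i$ with $-x_i$. This replaces the corresponding $z_i$ with $-z_i$. It changes neither the three matrices nor any sub-model $R^2$.

\section{The Leveling Problem and Its Correction}\label{sec:leveling}
We begin by defining shrinkage for a general correlation matrix and by expressing the shrinkage of all three methods through one sequence. We then bound this sequence, find conditions under which it is monotone, and use the results to correct an ORM.

\subsection{Characterization of the Leveling Problem}
Following \cite{chang2025,chang2026}, we fix $\Sigma$ and let $u$ be uniform on the unit sphere. We define the \textit{retention factor} of an importance vector $Y$ as the least-squares slope of its contrasts on those of $\eta$,
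\[
 \frac{\E\langle Y-\mu_p,\eta-\mu_p\rangle}{\E\|\eta-\mu_p\|^2}.
\]
For a matrix $A$ with unit column-sums, put
\begin{equation}
 L(A)=\sum_{i\ne j}a_{ij}=p-\tr(A),\qquad \theta(A)=1-\frac{L(A)}{p-1},\qquad \MSE(A)=\E\|A\eta-D\|^2 .
\end{equation}

\begin{proposition}[Retention and mean squared error]\label{prop:mse}
GDA is doubly stochastic, and $\E[D\mid\eta]=G\eta$. Let $A$ be a fixed matrix with unit column-sums. The retention factor of $A\eta$ is $\theta(A)$, and that of GD itself is $\theta_G$. With $\epsilon_p=2/(p(p+2))$ and $E_A=(A-G)Q-(\theta(A)-\theta_G)Q$,
\begin{equation}
 \MSE(A)=\MSE(G)+\underbrace{\frac{\|A1_p-1_p\|^2}{p^2}}_{\text{a priori bias}}
 +\underbrace{\epsilon_p(p-1)\bigl(\theta(A)-\theta_G\bigr)^2}_{\text{leveling}}+\epsilon_p\|E_A\|_F^2 .
 \label{eq:mse}
\end{equation}
\end{proposition}

See Appendix~\ref{app:mse} for the proof, which carries the first-moment computation in Proposition~1 of \cite{chang2026} to second moments. We say that an ORM \textit{levels} if $\theta(A)<\theta_G$, that is, if $L(A)>L_G$. Under compound symmetry, each of the three matrices has $\theta(A)=1-p\alpha$ and $E_A=0$, so these notions agree with those of Chang and Chen.

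It remains to understand $L_G$. Let $v_j(S)=e_j^\top\Pi_Se_j$ be the $R^2$ of $z_j$ on $X_S$, and let
\[
 d(S)=\sum_{j\notin S}v_j(S)
\]
be the variance that a sub-model explains in the orthogonal counterparts of the omitted predictors. Write $\E_s$ for the average over all subsets $S\subseteq P$ of size $s$, and define the \textit{shrinkage profile}
\begin{equation}
 L_s=\frac{p(p-1)}{s(p-s)}\,\E_s\,d(S),\qquad s=1,\ldots,p-1 .
\end{equation}

\begin{proposition}[Shrinkage profile]\label{prop:profile}
For every $\Sigma$,
\begin{equation}
 L_C=L_1,\qquad L_R=L_{p-1},\qquad L_G=\frac1{p-1}\sum_{s=1}^{p-1}L_s .
 \label{eq:profile}
\end{equation}
\end{proposition}

Appendix~\ref{app:profile} contains the proof. In terms of shrinkage, RW reflects only the smallest sub-models, GCD reflects only the largest, and GD weights all sizes equally. In particular, $\theta_G=(\theta_C+\theta_R)/2$ for \emph{every} correlation matrix of three predictors.

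\subsection{Compound Symmetry as the Extremal Structure}
Let $\Sigma\neq I_p$, so that $L_C>0$ and $\lambda_p<1<\lambda_1<p$. Put
\[
 \rho_+=\frac{\lambda_1-1}{p-1},\qquad \rho_-=\frac{\lambda_p-1}{p-1}.
\]
The compound-symmetric matrix with correlation $\rho_+$ has the same largest eigenvalue as $\Sigma$. The one with correlation $\rho_-$ has the same smallest eigenvalue. We also use two \textit{effective correlations}, which can be computed in $O(p^3)$ operations. Let $B_0$ be $B$ with its diagonal set to zero, and define
\begin{align}
 \overline\rho&=\frac{U/L_C-1}{p-2}, & U&=\tr(B_0\Sigma B_0),\label{eq:U}\\
 \underline\rho&=\frac{L_C/W-1}{p-1}, & W&=\frac1{p-2}\sum_{j=1}^p\bigl[(p-1)\VIF_j-p\gamma_{jj}^2+2b_{jj}\gamma_{jj}-1\bigr].\label{eq:W}
\end{align}
The following is our main result.

\begin{proposition}[Extremality of compound symmetry]\label{prop:main}
Let $p\ge3$, and let $\Sigma\ne I_p$ be any positive-definite correlation matrix. Then $W>0$,
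\begin{equation}
 \rho_-\le\underline\rho\le\overline\rho\le\rho_+,
 \label{eq:chain}
\end{equation}
and
\begin{equation}
 \frac{L_C}{1+(s-1)\overline\rho}\le L_s\le\frac{L_C}{1+(s-1)\underline\rho},\qquad s=1,\ldots,p-1.
 \label{eq:Ls}
\end{equation}
Consequently,
\begin{gather}
 \kappa(\rho_+)\le\kappa(\overline\rho)\le\frac{L_G}{L_C}\le\kappa(\underline\rho)\le\kappa(\rho_-),\label{eq:mainG}\\
 \frac1{1+(p-2)\rho_+}\le\frac{L_R}{L_C}\le\frac1{1+(p-2)\rho_-}.\label{eq:mainR}
\end{gather}
Under compound symmetry, $\underline\rho=\overline\rho=\rho$. In each of Eqs.~\eqref{eq:mainG} and~\eqref{eq:mainR}, the ratio equals the bound involving $\rho_+$ if and only if $\Sigma$ is sign-equivalent to a compound-symmetric matrix with $\rho>0$. It equals the bound involving $\rho_-$ if and only if the same holds with $\rho<0$.
\end{proposition}

The proof occupies Appendix~\ref{app:main}. It does not use Eq.~\eqref{eq:cc}, which it recovers as the case $\underline\rho=\overline\rho=\rho$. Among all correlation matrices with given $p$ and $\lambda_1$, compound symmetry is thus the one at which RW overstates shrinkage by the largest factor. Bounds free of either $p$ or the eigenvalues follow.

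\begin{corollary}[Worst-case leveling]\label{cor:worst}
Let $H_{p-1}=\sum_{k=1}^{p-1}1/k$. For every $\Sigma\ne I_p$,
\begin{equation}
 \frac{\log\lambda_1}{\lambda_1-1}<\frac{L_G}{L_C}<\frac{\log\lambda_p}{\lambda_p-1},
 \label{eq:log}
\end{equation}
and both $L_G/L_C$ and $L_G/L_R$ lie in $[H_{p-1}/(p-1),\,H_{p-1}]$. Neither bound in Eq.~\eqref{eq:log} can be improved as a function of its eigenvalue alone. For each $p$ and each of the two ratios, neither endpoint of the interval can be improved.
\end{corollary}

This is proved in Appendix~\ref{app:worst}. By Eq.~\eqref{eq:log}, RW overstates shrinkage by a factor less than $(\lambda_1-1)/\log\lambda_1$, whatever the number of predictors and the VIFs. A large first principal component is therefore necessary for this factor to be large, in line with the simulations of \cite{chang2025}.

\subsection{Shrinkage Ordering beyond Compound Symmetry}
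We turn from the size of the distortion to its direction. The matrix $\Sigma$ is called $\mathrm{MTP}_2$ if the off-diagonal entries of $\Sigma^{-1}$ are nonpositive. This says that the partial correlation of each pair of predictors, given the rest, is nonnegative~\citep{karlin1983,lauritzen2019}. We call $\Sigma$ \textit{trivial} if, after reordering, it is block diagonal with blocks of size at most two.

\begin{proposition}[Ordering of the retention factors]\label{prop:order}
If $\Sigma$ is trivial, then $\theta_C=\theta_G=\theta_R$. Suppose that it is not trivial.
\begin{enumerate}
 \item[(a)] If $\Sigma$ is sign-equivalent to an $\mathrm{MTP}_2$ matrix, then $L_s$ is strictly decreasing and convex in $s$, and
 \begin{equation}
  \theta_C<\frac{\theta_C+\theta_R}2\le\theta_G\le\theta_R-\frac{\theta_R-\theta_C}{p-1}<\theta_R .
  \label{eq:order}
 \end{equation}
 \item[(b)] If $\Sigma$ is sign-equivalent to a matrix with nonpositive off-diagonal entries, then $L_s$ is strictly increasing and convex in $s$, and Eq.~\eqref{eq:order} holds with $C$ and $R$ interchanged.
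\end{enumerate}
\end{proposition}

The argument is in Appendix~\ref{app:order}. Compound symmetry falls under (a) when $\rho>0$ and under (b) when $\rho<0$. Part (a) also covers every nontrivial one-factor model $\Sigma=\Psi+\ell\ell^\top$, with $\Psi$ positive and diagonal and with arbitrary loadings. Indeed, signs can be chosen so that $\ell\ge0$, and then $\Sigma^{-1}=\Psi^{-1}-c\,\Psi^{-1}\ell\ell^\top\Psi^{-1}$ with $c>0$. It covers the autoregressive structure $\Sigma_{ij}=\rho^{|i-j|}$, $\rho\neq0$, as well, because the off-diagonal signs of a tridiagonal inverse can be chosen freely.

On all of these structures, RW levels and GCD over-concentrates. Moreover, the leveling term of Eq.~\eqref{eq:mse} is never larger for GCD than for RW. Both weak inequalities in Eq.~\eqref{eq:order} are equalities when $p=3$.

\subsection{Leveling Correction via the Retention Factor}
\cite{chang2026} remove the a priori bias by mapping RegPA to a doubly stochastic matrix. Such a map leaves CorPA unchanged, so it cannot remove leveling. We add a step that resets the retention factor. Given a reallocation matrix $A$ and a target $\hat\theta\in\mathbb R$, define
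\begin{equation}
 A'=AQ+\frac{J_p}p+\bigl(\hat\theta-\theta(A)\bigr)Q,\qquad
 A^*=\operatorname*{arg\,min}_{M\text{ doubly stochastic}}\|M-A'\|_F .
 \label{eq:correction}
\end{equation}
The matrix $A'$ has unit row- and column-sums. The projection, a convex quadratic program, is needed only if $A'$ has a negative entry.

The target can be taken from an interval known to contain $\theta_G$. Proposition~\ref{prop:main} always supplies the interval
\begin{equation}
 \Bigl[\,1-\frac{\kappa(\underline\rho)L_C}{p-1},\ 1-\frac{\kappa(\overline\rho)L_C}{p-1}\,\Bigr],
 \label{eq:interval}
\end{equation}
and Proposition~\ref{prop:order} supplies another when it applies. Alternatively, Algorithm~\ref{alg} estimates $\theta_G$ in $O(mp^3)$ operations. It applies permutation sampling~\citep{castro2009} to the single number $L_G$.

\begin{algorithm}[htb]
\caption{Estimation of the Retention Factor of GD}\label{alg}
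\begin{algorithmic}
 \Require $B=\Sigma^{1/2}$ and a number of orderings $m$
 \For{$r=1,\ldots,m$}
  \State Draw an independent, uniformly random ordering $\pi$ of $P$.
  \State Apply Gram--Schmidt to $b_{\pi(1)},\ldots,b_{\pi(p)}$ to obtain orthonormal $q_1,\ldots,q_p$.
  \State Set $\hat L^{(r)}=\sum_{s=1}^{p-1}\frac{p}{s(p-s)}\sum_{k\le s<l}(e_{\pi(l)}^\top q_k)^2$.
 \EndFor
 \Ensure $\hat\theta=1-\frac1{m(p-1)}\sum_{r=1}^m\hat L^{(r)}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Guarantees for the correction]\label{prop:correction}
For every $\Sigma\neq I_p$, every reallocation matrix $A$ and every target $\hat\theta$,
\begin{equation}
 \MSE(A^*)\le\MSE(G)+\epsilon_p(p-1)(\hat\theta-\theta_G)^2+\epsilon_p\|E_A\|_F^2 .
 \label{eq:after}
\end{equation}
\begin{enumerate}
 \item[(a)] If $\hat\theta$ is the point nearest to $\theta(A)$ in a closed interval containing $\theta_G$, then
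 \[
  \MSE(A^*)\le\MSE(A)-\frac{\|A1_p-1_p\|^2}{p^2}-\epsilon_p(p-1)\bigl(\hat\theta-\theta(A)\bigr)^2 .
 \]
 \item[(b)] The output of Algorithm~\ref{alg} has mean $\theta_G$ and variance at most $16/(m(p-1))$.
 \item[(c)] Under compound symmetry, let $A$ be CorPA or RegPA. Then the interval in Eq.~\eqref{eq:interval} and Algorithm~\ref{alg} both give $A^*=\GDA$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:correction} gives the proof. A natural scale for these errors is $\E\|\eta-\mu_p\|^2=\epsilon_p(p-1)$. On this scale, a single ordering makes the expected leveling term in Eq.~\eqref{eq:after} at most $16/(p-1)$ for every $\Sigma$. For uncorrected RW under compound symmetry with fixed $\rho\in(0,1)$, the term tends to $\rho^2$ as $p\to\infty$, because $p\alpha_C\to\rho$ and $\kappa(\rho)\to0$.

\subsection{Illustrations}\label{subsec:examples}
Three examples show why Proposition~\ref{prop:order} takes the form it does.

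\paragraph{Positive correlations do not imply leveling.}
Let $\Sigma$ be tridiagonal with $\Sigma_{i,i+1}=\rho\in(0,1/2]$. Changing the sign of every second predictor places it under part (b), so $\theta_R<\theta_G<\theta_C$. By continuity, the same holds for $(1-\varepsilon)\Sigma+\varepsilon J_p$ with small $\varepsilon>0$. All correlations of this matrix are positive, yet the order is opposite to that under positive compound symmetry.

\paragraph{GD need not lie between RW and GCD.}
Let $p=4$, $0<r<1/\sqrt2$, and
\[
 \Sigma=I_4+r\Delta,\qquad \Delta=\begin{pmatrix}0&0&1&1\\0&0&1&-1\\1&1&0&0\\1&-1&0&0\end{pmatrix}.
\]
Since $\Delta^2=2I_4$, we have $B=\beta_0I_4+\beta\Delta$ with $\beta\ne0$, and $\Gamma$ is proportional to $\beta_0I_4-\beta\Delta$. Hence $\CorPA=\RegPA$ and $L_1=L_3=8\beta^2$. For $S=\{1,2\}$ and $S=\{3,4\}$ we get $d(S)=4\beta^2$, and for the other four pairs $d(S)=2\beta^2/(1-r^2)$. Proposition~\ref{prop:profile} gives
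\[
 L_G=\Bigl(1+\frac{r^2}{6(1-r^2)}\Bigr)L_C>L_C=L_R .
\]

\paragraph{Averaging over responses is necessary.}
Under positive compound symmetry, \cite{chang2026} obtain $\|G\eta-\mu_p\|<\|\RegPA\,\eta-\mu_p\|$ for each $\eta\ne\mu_p$. This fails for $p=3$ and $\Sigma_{ij}=\rho^{|i-j|}$ with small $\rho>0$. Here $\VIF_2>\VIF_1=\VIF_3$ and $\gamma_{21}\ne0$, so the second row-sum of RegPA exceeds $\sum_j\gamma_{2j}^2/\VIF_2=1$. Both RegPA and $G$ are close to $I_3$. Therefore $\eta=\RegPA^{-1}\mu_3$ is a probability vector different from $\mu_3$, and $\|\RegPA\,\eta-\mu_3\|=0<\|G\eta-\mu_3\|$.

\section{Discussion and Conclusion}\label{sec:discussion}
The shrinkage of RW, GD and GCD is governed by one profile over sub-model sizes. For every correlation matrix, the normalized profile $L_s/L_C$ lies between those of two compound-symmetric matrices. The closed forms of \cite{chang2026} therefore describe the extreme cases of leveling. Their ordering of the three methods follows from nonnegative partial correlations, and it can fail when only the marginal correlations are positive. The same profile yields a correction of both the a priori bias and leveling.

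These results concern shrinkage averaged over responses. They do not control the remainder $E_A$ in Eq.~\eqref{eq:mse}, the error $\MSE(G)$ shared by all ORMs based on $Z$, or the ranking of predictors. We have not compared the correction by simulation with GCD-SK, the Sinkhorn--Knopp measure of \cite{chang2026}. Proposition~\ref{prop:correction}(a) does show that correcting GCD-SK cannot increase its mean squared error. We do not know whether Eq.~\eqref{eq:order} remains true with GCD-SK in place of GCD.

\appendix
\section{Technical Derivations and Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:mse}}\label{app:mse}
\begin{proof}
The matrix $M_i$ is the mean of the rank-one projection $\Pi_{S\cup\{i\}}-\Pi_S$, where $S$ is the set of predecessors of $i$ in a uniformly random ordering. So $M_i$ is positive semidefinite with unit trace, and $\sum_iM_i=I_p$ by telescoping. Hence $G$ is doubly stochastic. Given $\eta$, the signs of the $u_j$ are independent and symmetric. Thus $\E[u^\top M_iu\mid\eta]=\sum_j(M_i)_{jj}\eta_j$, that is, $\E[D\mid\eta]=G\eta$.

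On the sphere, $\E u_j^4=3/(p(p+2))$ and $\E u_j^2u_k^2=1/(p(p+2))$ for $j\ne k$. Therefore $\E\eta=\mu_p$ and $\Cov(\eta)=\epsilon_pQ$. The retention factor of $A\eta$ is
\[
 \frac{\tr(AQ)}{\tr(Q)}=\frac{\tr(A)-1}{p-1}=\theta(A).
\]
Conditioning on $\eta$ shows that $D$ and $G\eta$ have the same retention factor, and also that
\[
 \MSE(A)-\MSE(G)=\E\|(A-G)\eta\|^2=\|(A-G)\mu_p\|^2+\epsilon_p\|(A-G)Q\|_F^2 .
\]
The first term on the right is $\|A1_p-1_p\|^2/p^2$. For the second, $\tr(E_AQ)=0$ and $\|Q\|_F^2=p-1$. Hence $\|(A-G)Q\|_F^2=(p-1)(\theta(A)-\theta_G)^2+\|E_A\|_F^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:profile}}\label{app:profile}
\begin{proof}
Since $\sum_jv_j(S)=\tr(\Pi_S)=|S|$, we also have $d(S)=\sum_{j\in S}(1-v_j(S))$. A given index lies in a random $s$-set with probability $s/p$. The two expressions for $d(S)$ therefore give
\begin{equation}
 L_s=\frac{p-1}{s}\sum_{j=1}^p\E_s[v_j(S)\mid j\notin S]
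 =\frac{p-1}{p-s}\sum_{j=1}^p\E_s[1-v_j(S)\mid j\in S].
 \label{eq:two}
\end{equation}

The least-squares formula reads
\begin{equation}
 v_j(S)=B_{S,j}^\top\,(\Sigma_{SS})^{-1}B_{S,j}.
 \label{eq:primal}
\end{equation}
We need a dual form as well. The unit vectors $g_k=\Gamma e_k/\sqrt{\VIF_k}$ are linearly independent, and $g_k\perp b_i$ for $i\ne k$ because $B\Gamma=I_p$. So $I_p-\Pi_S$ projects onto the span of $\{g_k:k\in T\}$, where $T=P\setminus S$. The Gram matrix $K$ of the $g_k$ is $\Sigma^{-1}$ rescaled to unit diagonal. With $\omega_{kj}=-\gamma_{jk}/\sqrt{\VIF_k}$,
\begin{equation}
 1-v_j(S)=\omega_{T,j}^\top\,(K_{TT})^{-1}\omega_{T,j},\qquad \omega_{kj}^2=\RegPA_{jk}.
 \label{eq:dual}
\end{equation}

In particular, $v_j(\{j\})=\CorPA_{jj}$ and $v_j(P\setminus\{j\})=1-\RegPA_{jj}$. The second form in Eq.~\eqref{eq:two} gives $L_1=L_C$, and the first gives $L_{p-1}=L_R$. Finally, by Eq.~\eqref{eq:gd},
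\[
 1-G_{jj}=\frac1p\sum_{s=0}^{p-1}\E_s[v_j(S)\mid j\notin S]+\frac1p\sum_{s=1}^{p}\E_s[1-v_j(S)\mid j\in S].
\]
The terms with $s=0$ and $s=p$ vanish. Summing over $j$ and using Eq.~\eqref{eq:two},
\[
 L_G=\frac1p\sum_{s=1}^{p-1}\Bigl(\frac{s}{p-1}+\frac{p-s}{p-1}\Bigr)L_s=\frac1{p-1}\sum_{s=1}^{p-1}L_s .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}
Steps 1 and 2 bound each sub-model regression by an explicit trial fit. Step 2 uses the unbiased estimator of \cite{horvitz1952}, in the manner of Maurey's sampling argument~\citep{pisier1981}. Steps 3--6 compare the effective correlations with the eigenvalues by replacing spectral measures with two-point measures. That device comes from the classical moment problem~\citep{karlin1966}, and we prove the inequalities we need directly.

\begin{proof}
For each $j$, put
\[
 V_j=1-b_{jj}^2=\sum_{k\ne j}b_{kj}^2,\qquad
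 U_j=\sum_{k,l\ne j}b_{kj}b_{lj}\Sigma_{kl},\qquad
 W_j=\frac{(p-1)\sum_{k\ne j}\gamma_{kj}^2-\|e_j-\gamma_{jj}b_j\|^2}{p-2}.
\]
Their sums over $j$ are $L_C$, $U$ and $W$. Since $B_0\ne0$, both $L_C$ and $U$ are positive. Eq.~\eqref{eq:Ls} is an equality for $s=1$, so let $2\le s\le p-1$.

\medskip\noindent\textit{Step 1: the lower bound in Eq.~\eqref{eq:Ls}.}
For $j\notin S$, the vector $\xi=\sum_{k\in S}b_{kj}b_k$ lies in the range of $\Pi_S$. Hence, for every real $c$,
\[
 v_j(S)\ge1-\|e_j-c\xi\|^2=2c\sum_{k\in S}b_{kj}^2-c^2\sum_{k,l\in S}b_{kj}b_{lj}\Sigma_{kl}.
\]
Given $j\notin S$, another index lies in $S$ with probability $s/(p-1)$. Two other indices both do so with probability $s(s-1)/((p-1)(p-2))$. The first form in Eq.~\eqref{eq:two} gives
\[
 L_s\ge2cL_C-c^2\Bigl[L_C+\frac{s-1}{p-2}(U-L_C)\Bigr]=L_C\bigl[2c-c^2(1+(s-1)\overline\rho)\bigr].
\]
The number $1+(s-1)\overline\rho$ is a convex combination of $1$ and $U/L_C$, so it is positive. Taking $c$ to be its reciprocal proves the bound.

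\medskip\noindent\textit{Step 2: the upper bound in Eq.~\eqref{eq:Ls}.}
Fix $j$, and put $\zeta_k=\gamma_{kj}b_k$ for $k\ne j$. From $B\Gamma=I_p$ we get $\sum_{k\ne j}\zeta_k=e_j-\gamma_{jj}b_j$. Thus
\[
 (p-2)W_j=(p-1)\sum_k\|\zeta_k\|^2-\Bigl\|\sum_k\zeta_k\Bigr\|^2=\sum_{k<l}\|\zeta_k-\zeta_l\|^2 .
\]
The $b_k$ are linearly independent and $p\ge3$. So $W_j\ge0$, with equality only if $\gamma_{kj}=0$ for all $k\ne j$. As $\Gamma$ is not diagonal, $W>0$.

Now condition on $j\in S$, and let $t=(s-1)/(p-1)$. The indicators of the events $k\in S$, $k\ne j$, have mean $t$, variance $t(1-t)$ and pairwise covariance $-t(1-t)/(p-2)$. Therefore $\hat e=\gamma_{jj}b_j+t^{-1}\sum_{k\in S\setminus\{j\}}\zeta_k$ has mean $e_j$, and
\[
 \E\|\hat e-e_j\|^2=\frac{1-t}t\Bigl[\sum_k\|\zeta_k\|^2-\frac1{p-2}\sum_{k\ne l}\langle\zeta_k,\zeta_l\rangle\Bigr]=\frac{1-t}t\,W_j .
\]
For every real $c$, the vector $(1-c)b_{jj}b_j+c\hat e$ lies in the range of $\Pi_S$. Also $\|e_j-b_{jj}b_j\|^2=V_j$. Hence
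\[
 \E_s[1-v_j(S)\mid j\in S]\le\E\bigl\|(1-c)(e_j-b_{jj}b_j)+c(e_j-\hat e)\bigr\|^2=(1-c)^2V_j+c^2\,\frac{1-t}t\,W_j .
\]
Sum over $j$ and use the second form in Eq.~\eqref{eq:two}, where $(p-s)/(p-1)=1-t$. Minimizing over $c$ gives
\[
 L_s\le\frac1{1-t}\cdot\frac{L_C\,\frac{1-t}tW}{L_C+\frac{1-t}tW}=\frac{L_C}{1-t+tL_C/W}=\frac{L_C}{1+(s-1)\underline\rho}.
\]
This completes Eq.~\eqref{eq:Ls}. Its case $s=2$ shows that $\underline\rho\le\overline\rho$.

\medskip\noindent\textit{Step 3: spectral measures and two-point measures.}
From here on, $x$ and $y$ denote real numbers. Let $\nu$ be a finitely supported probability measure on $(0,\infty)$ with moments $m_r=\int x^r\,d\nu$ and $m_2=1$. Define
\begin{align*}
 V(\nu)&=1-m_1^2,\\
 U(\nu)&=\int(x-m_1)^2x^2\,d\nu=m_4-2m_1m_3+m_1^2,\\
 (p-2)W(\nu)&=\int(x^{-1}-m_{-1})^2(p-1-x^2)\,d\nu=(p-1)m_{-2}-pm_{-1}^2+2m_1m_{-1}-1 .
\end{align*}
Let $\nu_j$ be the spectral measure of $B$ at $e_j$. It gives each eigenvalue of $B$ the squared length of the projection of $e_j$ onto the eigenspace. Its moments are $m_r=(B^r)_{jj}$. Hence $m_2=1$, $V(\nu_j)=V_j$ and $W(\nu_j)=W_j$. Also $U(\nu_j)=U_j$, because $B_0e_j=(B-b_{jj}I_p)e_j$.

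Fix $a\in(0,\sqrt p)$ with $a\ne1$. Put $\rho_a=(a^2-1)/(p-1)$ and $h=1+(p-2)\rho_a=a^2-\rho_a$, and define
\[
 F_+(\nu)=hV(\nu)-U(\nu),\qquad F_-(\nu)=(p-2)\bigl(a^{-2}V(\nu)-W(\nu)\bigr).
\]
By Eqs.~\eqref{eq:U} and~\eqref{eq:W},
\begin{equation}
 \sum_jF_+(\nu_j)=(p-2)L_C\,(\rho_a-\overline\rho),\qquad
 \sum_jF_-(\nu_j)=\frac{(p-1)(p-2)W}{a^2}\,(\underline\rho-\rho_a).
 \label{eq:sumF}
\end{equation}

Let $y$ range over $(0,1]$ if $a>1$, and over $[1,\infty)$ if $a<1$. The probability measure on $\{a,y\}$ with second moment one is
\[
 \sigma_y=w\delta_a+(1-w)\delta_y,\qquad w=w(y)=\frac{1-y^2}{a^2-y^2}.
\]
Let $\phi$ be any function, with mean $\bar\phi$ under $\sigma_y$. Its variance is $w(1-w)(\phi(a)-\phi(y))^2$. The integral $\int(\phi-\bar\phi)^2x^2\,d\sigma_y$ equals this variance times $(1-w)a^2+wy^2=a^2+y^2-1$. Taking $\phi(x)=x$ and $\phi(x)=1/x$, we find for $\sigma_y$ that
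\[
 V=w(1-w)(a-y)^2,\qquad U=(a^2+y^2-1)V,\qquad (p-2)W=\frac{p-a^2-y^2}{a^2y^2}\,V .
\]
Thus $F_+=(1-y^2-\rho_a)V$ and $F_-=[(p-1)(y^2-1)-(1-a^2)]V/(ay)^2$. Substituting $1-y^2=(a^2-1)w/(1-w)$ yields
\begin{equation}
 F_\pm(\sigma_y)=\psi_\pm\,(pw-1),\qquad \psi_+=\rho_a\,w\,(a-y)^2,\qquad \psi_-=(a^{-2}-1)\,w\,(1-a/y)^2 .
 \label{eq:twopoint}
\end{equation}

\medskip\noindent\textit{Step 4: comparison for $a>1$.}
Suppose that $a>1$ and that $\nu$ is supported in $(0,a]$. We claim that some $y\in(0,1]$ satisfies
\begin{equation}
 \nu(\{a\})\le w(y),\qquad F_+(\nu)\ge F_+(\sigma_y),\quad\text{the latter strictly unless }\nu=\sigma_y .
 \label{eq:claim}
\end{equation}
We have $1\le m_3<a$, by Jensen's inequality and because $\nu\ne\delta_a$. The third moment of $\sigma_y$ is continuous in $y$, equals $1$ at $y=1$, and tends to $a$ as $y\to0$. Choose $y$ so that it equals $m_3$. Write $m_r'$ for the moments of $\sigma_y$, so that $m_r'=m_r$ for $r=0,2,3$.

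The function $g(x)=(x-y)^2(2x+y)=2x^3-3yx^2+y^3$ is nonnegative for $x>0$ and has the same integral under both measures. Hence $\nu(\{a\})g(a)\le wg(a)$, which is the first inequality.

The function
\[
 f(x)=(a-x)(x-y)^2=-x^3+(a+2y)x^2-(2ay+y^2)x+ay^2
\]
is nonnegative on $(0,a]$ and vanishes on $\{a,y\}$. Subtracting the zero integrals under $\sigma_y$,
\[
 0\le\int f\,d\nu=(2ay+y^2)(m_1'-m_1),\qquad
 0\le\int xf\,d\nu=(m_4'-m_4)-ay^2(m_1'-m_1).
\]
So $m_1\le m_1'$ and $m_4\le m_4'$. Since $F_+(\nu)=h-(h+1)m_1^2+2m_1m_3-m_4$,
\[
 F_+(\nu)-F_+(\sigma_y)=(m_4'-m_4)+(m_1'-m_1)\bigl[(h+1)(m_1+m_1')-2m_3\bigr].
\]
The bracket is positive, because $m_3\le a^2m_1$ and $h+1=a^2+1-\rho_a>a^2$. This proves the second inequality. Equality forces $m_1=m_1'$, and hence $\int f\,d\nu=0$. Then $\nu$ is supported on $\{a,y\}$, so $\nu=\sigma_y$.

\medskip\noindent\textit{Step 5: comparison for $a<1$.}
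Suppose that $a<1$ and that $\nu$ is supported in $[a,\infty)$. We claim that Eq.~\eqref{eq:claim} holds for some $y\ge1$, with $F_-$ in place of $F_+$. Now $1\le m_{-1}<1/a$. The corresponding moment of $\sigma_y$ equals $1$ at $y=1$ and tends to $1/a$ as $y\to\infty$. So we can choose $y$ with $m_r'=m_r$ for $r=-1,0,2$.

The nonnegative function $(x-y)^2(x+2y)/x=x^2-3y^2+2y^3/x$ gives $\nu(\{a\})\le w$ as before. The function $-f$ is nonnegative on $[a,\infty)$, so
\[
 0\le\int\frac{-f}{x}\,d\nu=(a+2y)(m_1'-m_1),\qquad
 0\le\int\frac{-f}{x^2}\,d\nu=ay^2(m_{-2}'-m_{-2})-(m_1'-m_1).
\]
Thus $m_1\le m_1'$ and $m_{-2}\le m_{-2}'$. For fixed $m_{-1}$, the expression
\[
 F_-(\nu)=(p-2)a^{-2}(1-m_1^2)-(p-1)m_{-2}+pm_{-1}^2-2m_1m_{-1}+1
\]
is strictly decreasing in $m_1>0$ and in $m_{-2}$. Hence $F_-(\nu)\ge F_-(\sigma_y)$. Equality again forces $m_1=m_1'$, and so $\nu=\sigma_y$.

\medskip\noindent\textit{Step 6: summation over the predictors.}
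Take either $a=\sqrt{\lambda_1}$ and $(F,\psi)=(F_+,\psi_+)$, or $a=\sqrt{\lambda_p}$ and $(F,\psi)=(F_-,\psi_-)$. Apply Step 4 or Step 5 to each $\nu_j$, and call the resulting weight $w_j$. Then
\[
 \sum_jw_j\ge\sum_j\nu_j(\{a\})\ge1,
\]
because the middle sum is the multiplicity of the eigenvalue $a$ of $B$.

As $y$ moves away from $1$, the weight $w$ increases strictly. It sweeps $[0,a^{-2})$ in the first case and $[0,1)$ in the second, and both ranges contain $1/p$. The factor $(a-y)^2$ in the first case, and $(1-a/y)^2$ in the second, increases as well. So $\psi$ is a strictly increasing function of $w$, with $\psi(1/p)>0$. It follows that $(\psi(w)-\psi(1/p))(pw-1)\ge0$, with equality only at $w=1/p$. By Eq.~\eqref{eq:twopoint},
\begin{equation}
 \sum_jF(\nu_j)\ge\sum_j\psi(w_j)(pw_j-1)\ge\psi(1/p)\sum_j(pw_j-1)\ge0 .
 \label{eq:final}
\end{equation}
Eq.~\eqref{eq:sumF} turns this into $\overline\rho\le\rho_+$ and $\underline\rho\ge\rho_-$, which completes Eq.~\eqref{eq:chain}. By Proposition~\ref{prop:profile}, averaging Eq.~\eqref{eq:Ls} over $s$ gives Eq.~\eqref{eq:mainG}, and taking $s=p-1$ gives Eq.~\eqref{eq:mainR}.

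\medskip\noindent\textit{Step 7: equality.}
Suppose that $\Sigma$ is sign-equivalent to a compound-symmetric matrix with correlation $\rho\ne0$. Then every $\nu_j$ is $\sigma_y$, with $a^2=1+(p-1)\rho$, $y^2=1-\rho$ and $w=1/p$. By Eq.~\eqref{eq:twopoint}, both $F_+(\nu_j)$ and $F_-(\nu_j)$ vanish. So $\underline\rho=\overline\rho=\rho$ by Eq.~\eqref{eq:sumF}. Since $\rho=\rho_+$ for $\rho>0$ and $\rho=\rho_-$ for $\rho<0$, the stated bounds are attained.

Conversely, $\kappa(\rho)$ and $1/(1+(p-2)\rho)$ are strictly decreasing on $[\rho_-,\rho_+]$. If a ratio equals its bound involving $\rho_+$, then $\overline\rho=\rho_+$. If it equals its bound involving $\rho_-$, then $\underline\rho=\rho_-$. In either case, Eq.~\eqref{eq:final} holds with equality throughout for the corresponding $a$. Hence all $w_j=1/p$, and all $\nu_j$ equal the same $\sigma_y$. So $\Sigma$ has only the eigenvalues $a^2$ and $y^2$. The first is simple, with a unit eigenvector $q$ whose entries are $\pm p^{-1/2}$. Thus $\Sigma=y^2I_p+(a^2-y^2)qq^\top$, which is sign-equivalent to compound symmetry with correlation $\rho_a$.
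\end{proof}

\subsection{Proof of Corollary~\ref{cor:worst}}\label{app:worst}
\begin{proof}
For $\lambda>0$ with $\lambda\neq1$, the number $\kappa((\lambda-1)/(p-1))$ is the left Riemann sum, on $p-1$ equal intervals, of
\[
 \int_0^1\frac{dt}{1+t(\lambda-1)}=\frac{\log\lambda}{\lambda-1}.
\]
The integrand is strictly decreasing for $\lambda>1$ and strictly increasing for $\lambda<1$. So Eq.~\eqref{eq:log} follows from Eq.~\eqref{eq:mainG}. Compound symmetry with $\rho=(\lambda-1)/(p-1)$ and $p\to\infty$ shows that it is sharp.

Next, $-1/(p-1)<\rho_-<\rho_+<1$, while $\kappa(1)=H_{p-1}/(p-1)$ and $\kappa(-1/(p-1))=H_{p-1}$. This gives the interval for $L_G/L_C$.

For $j\notin S$ we have $v_j(S)\le v_j(P\setminus\{j\})$, so the first form in Eq.~\eqref{eq:two} gives $L_s\le(p-1)L_R/s$. The eigenvalues of $K_{TT}$ are at most its trace $p-s$. Hence Eq.~\eqref{eq:dual} gives $1-v_j(S)\ge(p-s)^{-1}\sum_{k\in T}\RegPA_{jk}$. Given $j\in S$, another index lies in $T$ with probability $(p-s)/(p-1)$. The second form in Eq.~\eqref{eq:two} then gives $L_s\ge L_R/(p-s)$. Averaging both bounds over $s$ yields the interval for $L_G/L_R$.

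Under compound symmetry, the two ratios are $\kappa(\rho)$ and $(1+(p-2)\rho)\kappa(\rho)$. Each approaches one endpoint of the interval as $\rho\to1$, and the other as $\rho\to-1/(p-1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:order}}\label{app:order}
The proof combines two known tools: the sign pattern of the square root of an M-matrix~\citep{alefeld1982}, and the expansion of an inverse matrix as a sum over walks~\citep{malioutov2006}. We derive both in the form needed.

\begin{proof}
Sign changes do not affect the profile, so assume that they have been made. The \textit{graph} of a symmetric matrix joins distinct indices $i$ and $j$ when its $(i,j)$ entry is nonzero. Inversion preserves block-diagonal structure, so the graphs of $\Sigma$ and $\Sigma^{-1}$ have the same components. The matrix $\Sigma$ is nontrivial exactly when some component has at least three vertices.

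\medskip\noindent\textit{Step 1: square roots.}
Let $M$ be positive definite with nonpositive off-diagonal entries and largest eigenvalue $\lambda$. Then $I_p-M/\lambda$ is entrywise nonnegative, with eigenvalues in $[0,1)$. The binomial series gives
\[
 M^{1/2}=\sqrt\lambda\,\Bigl[I_p-\sum_{r\ge1}\Bigl|\binom{1/2}{r}\Bigr|\,(I_p-M/\lambda)^r\Bigr].
\]
So $(M^{1/2})_{ij}\le0$ for $i\ne j$, with strict inequality exactly when $i$ and $j$ lie in the same component.

\medskip\noindent\textit{Step 2: a common form for the two cases.}
In case (a), put $N=I_p-K$, $\chi_{kj}=\omega_{kj}$ and $\ell_s=L_{p-s}$. In case (b), put $N=I_p-\Sigma$, $\chi_{kj}=-b_{kj}$ and $\ell_s=L_s$. In both cases $N$ is symmetric and nonnegative with zero diagonal, and $I_p-N$ is positive definite. Apply Step 1 to $\Sigma^{-1}$ in case (a) and to $\Sigma$ in case (b). It shows that $\chi_{kj}\ge0$ for $k\ne j$, with strict inequality exactly within components. By Eqs.~\eqref{eq:two}--\eqref{eq:dual},
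\[
 \ell_s=\frac{p-1}s\sum_{j=1}^p\E\bigl[\chi_{T,j}^\top(I-N_{TT})^{-1}\chi_{T,j}\bigr],
\]
where, in the $j$-th term, $T$ is a uniformly random $s$-subset of $P\setminus\{j\}$.

\medskip\noindent\textit{Step 3: expansion over walks.}
By the Perron--Frobenius theorem, the spectral radius of $N_{TT}$ is its largest eigenvalue, which is less than one. Hence
\[
 \chi_{T,j}^\top(I-N_{TT})^{-1}\chi_{T,j}=\sum_{r\ge0}\ \sum_{i_0,\ldots,i_r\in T}\chi_{i_0j}N_{i_0i_1}\cdots N_{i_{r-1}i_r}\chi_{i_rj},
\]
a convergent series of nonnegative terms. Let $c_k\ge0$ be the sum of these terms over all $j$ and all walks in $P\setminus\{j\}$ that visit exactly $k+1$ distinct vertices. Such a walk lies in $T$ with probability $\frac{s}{p-1}\binom{s-1}k/\binom{p-2}k$. Therefore
\begin{equation}
 \ell_s=\sum_{k=0}^{p-2}c_k\binom{s-1}k\Big/\binom{p-2}k .
 \label{eq:walk}
\end{equation}

A trivial $\Sigma$ is sign-equivalent to a matrix with nonpositive off-diagonal entries, so this formula applies to it. A walk with a nonzero term stays in the component of $j$ and avoids $j$, so it visits only one vertex. The profile is then constant, and the three retention factors agree.

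If $\Sigma$ is nontrivial, some component contains an edge $\{i_0,i_1\}$ of the graph of $N$ and a third vertex $j$. Hence $c_1>0$. Each $\binom{s-1}k$ is nondecreasing and convex in the integer $s$, so $\ell_s$ is strictly increasing and convex. Let $\bar\ell$ be the mean of the $\ell_s$. From Eq.~\eqref{eq:walk} and $\sum_{s=1}^{p-1}\binom{s-1}k=\binom{p-1}{k+1}$,
\[
 \bar\ell-\ell_1=\sum_{k=1}^{p-2}\frac{c_k}{k+1},\qquad \ell_{p-1}-\ell_1=\sum_{k=1}^{p-2}c_k>0 .
\]
It follows that
\[
 \frac{\ell_{p-1}-\ell_1}{p-1}\le\bar\ell-\ell_1\le\frac{\ell_{p-1}-\ell_1}2 .
\]
By Proposition~\ref{prop:profile}, the triple $(\ell_1,\bar\ell,\ell_{p-1})$ is $(L_R,L_G,L_C)$ in case (a) and $(L_C,L_G,L_R)$ in case (b). Substituting $\theta=1-L/(p-1)$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:correction}}\label{app:correction}
\begin{proof}
From $Q1_p=0$ and $1_p^\top A=1_p^\top$, the matrix $A'$ has unit row- and column-sums. Also $A'Q=AQ+(\hat\theta-\theta(A))Q$, so $\theta(A')=\hat\theta$ and $E_{A'}=E_A$. By Proposition~\ref{prop:mse}, $\MSE(A')$ equals the right side of Eq.~\eqref{eq:after}.

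Any $M$ with unit row- and column-sums satisfies $(M-G)Q=M-G$, and hence $\MSE(M)=\MSE(G)+\epsilon_p\|M-G\|_F^2$. The doubly stochastic matrices form a closed convex set that contains $G$. Projecting onto it cannot increase the distance to $G$. Thus $\MSE(A^*)\le\MSE(A')$, which proves Eq.~\eqref{eq:after}.

\medskip\noindent(a) The target lies between $\theta(A)$ and $\theta_G$, so $(\hat\theta-\theta_G)^2\le(\theta(A)-\theta_G)^2-(\hat\theta-\theta(A))^2$. Now compare Eq.~\eqref{eq:after} with Eq.~\eqref{eq:mse}.

\medskip\noindent(b) The set $S_s=\{\pi(1),\ldots,\pi(s)\}$ is a uniformly random $s$-set, and $\Pi_{S_s}=\sum_{k\le s}q_kq_k^\top$. Hence
\[
 \hat L^{(r)}=\sum_{s=1}^{p-1}\Bigl(\frac1s+\frac1{p-s}\Bigr)d(S_s),
\]
which has mean $L_G$ by Proposition~\ref{prop:profile}.

For the variance we use the method of bounded differences~\citep{mcdiarmid1989}. If $i\notin S$ and $\Pi_{S\cup\{i\}}-\Pi_S=qq^\top$, then
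\[
 d(S\cup\{i\})-d(S)=\sum_{j\notin S\cup\{i\}}(e_j^\top q)^2-v_i(S)\in[-1,1].
\]
So exchanging one element of $S$ changes $d(S)$ by at most $2$. Reveal, one at a time, the elements of the smaller of $S_s$ and its complement. Consider two possible values $i$ and $i'$ of the next element. Transposing $i$ and $i'$ matches the completions of the two choices, and matched sets differ by at most one exchange. Given the past, each increment of the Doob martingale of $d(S_s)$ therefore lies in an interval of length $2$, and has variance at most $1$. Thus $\Var\,d(S_s)\le\min(s,p-s)$. By the triangle inequality for standard deviations,
\[
 \sqrt{\Var\,\hat L^{(r)}}\le\sum_{s=1}^{p-1}\Bigl(\frac1{\sqrt s}+\frac1{\sqrt{p-s}}\Bigr)\le4\sqrt{p-1}.
\]
The $m$ orderings are independent, so $\Var\,\hat\theta\le16/(m(p-1))$.

\medskip\noindent(c) Under compound symmetry, the interval in Eq.~\eqref{eq:interval} is the single point $\theta_G$. Also $d(S)$ depends only on $|S|$, so Algorithm~\ref{alg} returns $\theta_G$. By permutation symmetry, $A=\theta(A)Q+J_p/p$ and $G=\theta_GQ+J_p/p$. Hence $A'=G$, and so $A^*=G$.
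\end{proof}

\end{document}
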